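# Intermittently Observable MDPs with a Fixed Number of Actions and a Fixed Forgetting Time Are Exactly Solvable in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies exact planning in discounted MDPs whose state reaches the controller over a Bernoulli erasure channel. We fix the number of actions and a *forgetting time*, which bounds both the mixing time under arbitrary action sequences and the discounted length of an outage. Even with seven actions and forgetting time two, no algorithm finds an optimal action on every instance. We show that the problem nevertheless has smoothed polynomial complexity. Let the rewards and the reception probability be independent, with densities at most $1/\sigma$. With probability $1-\zeta$, a layer-by-layer algorithm returns a certified, exactly optimal infinite-horizon policy in time polynomial in the input size, the effective horizon, $1/\sigma$ and $1/\zeta$. A reception probability of at least $1/2$ need not be random. The main step is an inverse-polynomial lower bound on the action gap that holds simultaneously at the infinitely many reachable beliefs. We also show that the result fails without mixing, and that the time cannot be polynomial in the forgetting time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

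## 1. Introduction

A Markov decision process (MDP) can be solved exactly in polynomial time when its controller sees every state. In a networked system, the state travels over a link that drops packets. Chen and Liew (2023) modeled this situation as an intermittently observable MDP (IOMDP), in which each state is delivered independently with probability $\rho$. A policy must specify, for every received state, an infinite sequence of actions to play while the next outage lasts. Solving an IOMDP therefore means making infinitely many decisions correctly.

Chen and Liew arranged these decisions in a tree and proposed two approximations. The first, TA($L$), cuts the tree at depth $L$. Its cost is exponential in the number of digits of accuracy that it guarantees. The second, TA($n,L$), decides $n$ layers one after another with lookahead $L$, and its model grows only linearly with $n$. It performed well in their experiments. However, its guarantee requires a lookahead determined by the smallest action gap in the first $n$ layers, and they give no lower bound on that gap. This raises two questions. Does a short lookahead suffice for all layers? Can the computation be finished, with an exact solution, in polynomial time?

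Worst-case results are discouraging. Exact planning in discounted unobservable MDPs is undecidable (Madani et al., 2003). The finite-horizon value problem for IOMDPs is NP-complete (Bovy et al., 2026). IOMDPs belong to the revealing partially observable MDPs (POMDPs) of Belly et al. (2025), for which approximating the long-run value is EXPTIME-complete (Asadi et al., 2026).

The general positive results are approximate. Filter stability gives near-optimal finite-window policies (Kara and Yüksel, 2022) and quasi-polynomial planning (Golowich et al., 2023), with windows that lengthen as the error decreases. Sondik (1978) introduced finitely transient policies, which have exact finite descriptions. His theory does not bound the size of an optimal one or the time needed to find it.

We use smoothed analysis (Spielman and Teng, 2004), in the bounded-density model of Beier and Vöcking (2006). In that work, and in the analysis of discounted games by Loff and Skomra (2024), perturbation keeps finitely many decisions away from ties. An IOMDP has infinitely many decisions, and the beliefs at which they are made depend on the perturbation. A direct union bound fails, because action sequences can multiply faster than beliefs contract.

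The closest ideas come from dynamics. Several classes of piecewise contractions are asymptotically periodic for almost every parameter (Nogueira et al., 2016; Gaivão and Pires, 2024), and maximizing orbits of expanding maps are generically periodic (Contreras, 2016). From the work on contractions we take the principle that a union bound succeeds once there are few itineraries. Our main task is to prove that there are few, after only logarithmically many steps, when the dimension is large and the partition is itself defined by optimal control.

For a fixed number of actions and a fixed forgetting time (Assumption 1), and with perturbed data (Assumption 2), we prove the following.

- With high probability, the action gap is at least inverse-polynomial at every reachable node of the infinite tree.
- With high probability, an exactly optimal policy can be found and certified in polynomial time. Its value can then be computed to accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$.
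- With high probability, one logarithmic lookahead $L$ makes TA($n,L$) optimal at the reachable nodes of layers $0$ to $n$, for every $n$.

We also show that the perturbation, the mixing condition and the bound on the forgetting time cannot simply be dropped.

Section 2 states the problem and the main theorem. Section 3 introduces a condition called separation, and Section 4 proves that it holds at logarithmic depth. Section 5 gives the algorithm. Section 6 examines the assumptions, and Section 7 concludes.

## 2. Problem Statement

### 2.1 Preliminary: IOMDP

An IOMDP has $S$ states, $A\ge2$ actions, transition matrices $P_a$, reward vectors $r_a\in[0,1]^S$, a discount factor $\beta\in(0,1)$ and a state information reception probability (SIRP) $\rho$. The initial state is known. Put

$$H=\frac1{1-\beta},\qquad \lambda=\beta(1-\rho),\qquad \theta=(r,\rho).$$

Beliefs are row vectors, and $\mathbf e_i$ is the belief concentrated on state $i$. A *word* is a sequence of actions. For $w=w_0\cdots w_{t-1}$, write $P_w=P_{w_0}\cdots P_{w_{t-1}}$. The *position state* $(i,w)$ means that $i$ was the last state received and $w$ has been played since. It lies on layer $|w|$ of the tree, and its belief is $\mathbf e_iP_w$.

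The optimal value function is the unique bounded solution of

$$\phi(\mathbf b)=\max_aQ(\mathbf b,a),\qquad Q(\mathbf b,a)=\mathbf b\,c_a+\lambda\,\phi(\mathbf bP_a),\tag{1}$$

where

$$v(i)=\phi(\mathbf e_i),\qquad c_a=r_a+\beta\rho P_av.\tag{2}$$

Let $\operatorname{gap}(\mathbf b)$ be the difference between the largest and second largest of the $A$ numbers $Q(\mathbf b,a)$. A tie gives gap zero.

A word $w$ is *optimal from* $\mathbf b$ if each letter $w_t$ maximizes $Q(\mathbf bP_{w_0\cdots w_{t-1}},\cdot)$. It is *optimal* if it is optimal from some belief. Every block of consecutive letters in an optimal word is optimal, and every optimal word can be extended to the right. We call $(i,w)$ *reachable* if $w$ is optimal from $\mathbf e_i$.

A *lasso policy* assigns to each state $i$ two finite words $u_i,w_i$, with $w_i$ nonempty. After receiving $i$, it plays $u_iw_iw_i\cdots$ until the next reception. It is a finite-state controller of size $\sum_i(|u_i|+|w_i|)$.

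### 2.2 Smoothed IOMDP

Fix an integer $\ell\ge2$, called the *forgetting time*.

**Assumption 1.** *(i) For every word $w$ of length $\ell$, any two rows of $P_w$ are within total variation distance $1/2$. (ii) $\lambda\le1-1/\ell$.*

For example, (i) holds for any dynamics that restart from a fixed distribution with probability $1/\ell$ per step. Condition (ii) holds for every $\beta$ when $\rho\ge1/\ell$. Neither condition restricts $S$. Together they give

$$\|\mathbf bP_w-\mathbf b'P_w\|_{TV}\le2^{-\lfloor|w|/\ell\rfloor}\|\mathbf b-\mathbf b'\|_{TV},\qquad\lambda^\ell\le\tfrac12.\tag{3}$$

Let $\Theta$ be the set of $\theta\in[0,1]^{SA+1}$ that satisfy (ii).

**Assumption 2.** *The matrices $P_a$ and the discount factor are fixed, and $\theta$ is a random element of $\Theta$ with independent coordinates. Each reward has a density bounded by $1/\sigma$. The SIRP either has a density bounded by $1/\sigma$ or is a constant that is at least $1/2$.*

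Thus an adversary may confine each random coordinate to an interval of length $\sigma$. For statements about running time, $P$ and $\beta$ are rational with total bit length $B$, and the digits of $\theta$ are read on demand.

**Theorem 1.** *For every $A$ and $\ell$ there is a constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, let $\zeta\in(0,1)$, and put $\Lambda=2SH/(\sigma\zeta)$. With probability at least $1-\zeta$, all of the following hold.*

1. *Algorithm 1 halts within $(B\Lambda)^C$ bit operations. It returns a lasso policy of size at most $\Lambda^C$ that is exactly optimal from every initial state.*
2. *For every $\varepsilon\in(0,1)$, the vector $v$ can be computed to accuracy $\varepsilon$ within $(B\Lambda\log_2(2/\varepsilon))^C$ bit operations.*
3. *The gap is at least $\Lambda^{-C}$ at every reachable position state.*
4. *The function $\phi$ is the maximum of at most $\Lambda^C$ linear functions.*
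5. *For every $L\ge C\log_2\Lambda$ and every $n$, TA($n,L$) chooses the optimal action at all reachable position states on layers $0$ to $n$.*

The answer of Algorithm 1 is correct whenever it halts. Randomness is used only to bound its running time.

## 3. Structural Results

This section is deterministic. For a finite word $w$, define

$$J(\mathbf b,w)=\sum_{t<|w|}\lambda^t\,\mathbf bP_{w_0\cdots w_{t-1}}c_{w_t}.$$

Iterating (1) gives

$$\phi(\mathbf b)\ge J(\mathbf b,w)+\lambda^{|w|}\phi(\mathbf bP_w),\tag{4}$$

with equality when $w$ is optimal from $\mathbf b$. Hence $0\le J\le\phi\le H$ and $\phi(\mathbf b)=\sup_wJ(\mathbf b,w)$. Similarly, $Q(\mathbf b,a)=\sup_wJ(\mathbf b,aw)$.

**Lemma 2.** *The functions $\phi$, $Q(\cdot,a)$ and $J(\cdot,w)$ are $H$-Lipschitz in the belief for total variation distance. They are $H^2$-Lipschitz in $\theta\in[0,1]^{SA+1}$ for the max norm.*

*Proof.* Each $J(\cdot,w)$ is linear with values in $[0,H]$, which proves the first claim.

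For the second, consider $\mathbf br_a+\beta[\rho X+(1-\rho)Y]$ with $X,Y\in[0,H]$. If $\theta$ changes by at most $\epsilon$ and $X,Y$ change by at most $e$, this expression changes by at most $\epsilon+\beta H\epsilon+\beta e=H\epsilon+\beta e$. Applied to (1), this gives the bound $H^2\epsilon$ for $\phi$ and $Q$. Induction on $|w|$ gives it for $J$, since $H+\beta H^2=H^2$. ∎

For a positive multiple $N$ of $\ell$, put

$$\delta_N=H2^{-N/\ell}.$$

By (3) and Lemma 2, the last $N$ actions determine each $Q$-value to within $\delta_N$. The following condition asks that this error never affect a decision along an optimal word.

**Definition 3.** *An instance is $N$-separated if $\operatorname{gap}(\mathbf e_iP_z)>7\delta_N$ for every state $i$ and every optimal word $z$ with $0\le|z|\le N$. Its separation depth $N^*$ is the least such $N$, or $\infty$ if there is none.*

We recall the construction of TA($n,L$). It freezes the actions on layers below $n$ to those chosen at the earlier orders. It keeps the nodes that these actions lead to, together with all descendants of the resulting layer-$n$ nodes down to layer $n+L$. On that last layer, a lost packet leaves the position state unchanged. The resulting finite MDP is then solved.

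**Theorem 4.** *Suppose that Assumption 1 holds and the instance is $N$-separated. Then:*

1. *The gap exceeds $5\delta_N$ at every reachable position state.*
2. *The function $\phi$ is the maximum of at most $A^N$ linear functions.*
3. *If $L\ge N+\ell\lceil\log_2H\rceil$, then for every $n$, TA($n,L$) is optimal at the reachable position states on layers $0$ to $n$.*
4. *The optimal word from each $\mathbf e_i$ is unchanged when $\theta$ moves within $[0,1]^{SA+1}$ in max norm, and every transition row moves in total variation, by at most $\delta_N/(2\ell H^2)$.*

*Proof.* See Appendix A. ∎

Statement 4 is relevant when the model is estimated from data. If $N$ is logarithmic, inverse-polynomial accuracy already identifies the optimal policy exactly.

## 4. Bounding the Separation Depth

We first bound the probability of a single near-tie. A *comparison* is a triple $f=(\mathbf b,w,w')$, where $\mathbf b$ is a fixed belief and $w,w'$ are nonempty finite words with different first letters. Put

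$$F_f(\theta)=J(\mathbf b,w)-J(\mathbf b,w').$$

We call $f$ *$N$-close* if $|F_f(\theta)|\le8\delta_N$. Note that $F_f$ is not linear in the rewards, because (2) contains the optimal value.

Partition $[0,1]^{SA+1}$ into dyadic boxes of side $2^{-k}$, and let $I(k)$ be the box that contains $\theta$. Conditioning on $I(k)$ reveals the first $k$ digits of every coordinate.

**Lemma 5.** *There are a positive integer $K$ divisible by $3\ell$ and a constant $C_1$, both depending only on $\ell$, with the following property. Under Assumptions 1 and 2, for every integer $k\ge1$, the quantity*

$$\mu(k)=\sup_f\Pr\big(f\text{ is }Kk\text{-close}\mid I(k)\big)$$

*satisfies*

$$E\,\mu(k)\le C_1(SAH)^3\sigma^{-1}2^{-5k}.$$

*Proof.* See Appendix B. ∎

There are $A^{Kk}$ words of length $Kk$, far too many for a union bound. The next theorem overcomes this by counting only optimal words.

**Theorem 6.** *There are constants $\kappa$ and $C_2$, depending only on $A$ and $\ell$, such that under Assumptions 1 and 2,*

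$$\Pr(N^*>\kappa k)\le C_2\,S^4H^3\sigma^{-1}2^{-k}\qquad\text{for every integer }k\ge1.$$

*Proof.* See Appendix B. ∎

The idea is as follows. Reveal some leading digits of $\theta$, and list the words of length $N$ that could still be optimal. Suppose that the list is long and that tripling the length nearly cubes the number of optimal words. Then many pairs of optimal words share their first block and differ in their second. Each such pair forces a near-tie. The unrevealed digits make it unlikely that so many near-ties occur.

The exponential growth rate of the list must therefore fall by a fixed amount at the next scale. It starts at no more than $\log_2A$, so the list becomes short after a bounded number of scales. At that point a union bound applies.

## 5. Exact Algorithm

The algorithm uses approximate $Q$-values, which are obtained by truncation.

**Lemma 7.** *Fix $A$ and $\ell$, and suppose that Assumption 1 holds. For $|z|\le N$, a number $\hat Q(\mathbf e_iP_z,a)$ within $\delta_N$ of $Q(\mathbf e_iP_z,a)$ can be computed in $A^N(BHN)^{O(1)}$ bit operations.*

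*Proof.* See Appendix C. ∎

Like TA($n,L$), the algorithm follows only the reachable branch below each root. It adds a test that certifies each decision and a rule that closes the branch into a cycle.

**Algorithm 1 (Certified cycle closing).** For $N=\ell,2\ell,3\ell,\ldots$, attempt the following stage. For each state $i$, start with the empty word $y$ and repeat these steps.

1. Let $t=|y|$, and let $z_t$ consist of the last $\min(t,N)$ letters of $y$.
2. If $z_t=z_{t'}$ for some $N\le t'<t$, set $u_i=y_0\cdots y_{t'-1}$ and $w_i=y_{t'}\cdots y_{t-1}$, and go on to the next state.
3. Compute $\hat Q(\mathbf e_iP_{z_t},a)$ for every action $a$.
4. If one action exceeds all others by more than $5\delta_N$, append it to $y$. Otherwise abandon the stage.

When a stage is completed for all states, return the lasso policy $(u_i,w_i)_i$.

**Theorem 8.** *Under Assumption 1, any policy returned by Algorithm 1 is exactly optimal from every initial state. If $N^*<\infty$, the algorithm halts by stage $N^*$, and its output has size at most $S(N^*+A^{N^*})$.*

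*Proof.* An action that passes the test exceeds all others by more than $3\delta_N$ in the true $Q$-values at $\mathbf e_iP_{z_t}$. For $t\le N$, this is the belief of the position state. For $t\ge N$, (3) and Lemma 2 show that the action is uniquely optimal at every belief $\mathbf bP_{z_t}$. Thus every appended action is optimal.

Every window of length $N$ in $u_iw_iw_i\cdots$ has been tested, and it is followed by the action that passed. Hence the whole infinite word is optimal from $\mathbf e_i$. The policy attains the maximum in (1) at every belief that it reaches, so it is optimal.

At stage $N=N^*$, each $z_t$ is a block of an optimal word. Its true gap exceeds $7\delta_N$, so its estimated gap exceeds $5\delta_N$. The stage is therefore not abandoned. In any stage that is not abandoned, a window repeats by time $N+A^N$. ∎

*Proof of Theorem 1.* Take the least $k\ge1$ for which the bound in Theorem 6 is at most $\zeta$. With probability at least $1-\zeta$, we have $N^*\le\kappa k=O(\log\Lambda)$. Here and below, implied constants depend only on $A$ and $\ell$. Statements 3–5 now follow from Theorem 4.

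By Lemma 7, stage $N$ costs $A^{2N}(BHN)^{O(1)}$ bit operations. Theorem 8 then gives statement 1.

The value of the returned controller solves a linear system indexed by pairs of a state and a controller node. By the argument of Lemma 2, this value is $H^2$-Lipschitz in $\theta$. Rounding $\theta$ to accuracy $\varepsilon/H^2$ and solving the system proves statement 2. ∎

## 6. Role of the Assumptions

Without perturbation, even the first decision is uncomputable.

**Theorem 9.** *Fix rational $\beta,\rho\in(0,1)$. Consider rational IOMDPs with seven actions in which any two rows of each $P_a$ are within total variation distance $1/2$. No algorithm returns an optimal action at a given known state for every such instance. It is also undecidable whether the optimal value exceeds a given rational number.*

*Proof.* See Appendix D. ∎

For $\rho\ge1/2$, these instances satisfy Assumption 1 with $\ell=2$.

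Statement 4 of Theorem 1 also needs perturbation. We use an irrational rotation, as in Agrawal et al. (2015). Let two actions share the circulant matrix $P$ with first row $(4,2,1)/7$. Their rewards are $(1,0,0)^\top$ and the constant $1/3$. Up to a linear function,

$$\phi(\mathbf b)=\sum_{t\ge0}\lambda^t\max\{(\mathbf bP^t)(1),\,1/3\}.$$

On the plane of sum-zero vectors, $P$ is a scaled rotation by an angle $\vartheta$ with $2\cos2\vartheta=11/7$. This number is not an algebraic integer, so $\vartheta/\pi$ is irrational. For $\lambda>0$, the convex summands therefore have kinks on infinitely many distinct lines through the uniform belief. In particular, the piecewise linearity in Lemma 1 of Chen and Liew cannot mean finitely many pieces. Their arguments use only its convexity part.

Without mixing, perturbation does not make a lasso policy optimal.

**Proposition 10.** *For every $\beta$, there are transition matrices with three states and two actions, and a nonempty open set of rewards, with the following property. For almost every reward in this set and every $\rho\in[1/2,1)$, no lasso policy is optimal from all initial states.*

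*Proof.* See Appendix D. ∎

In this example, the optimal controller steers the belief toward a tie, wherever the perturbation has placed it. Finally, the forgetting time cannot be treated as an ordinary part of the input.

**Proposition 11.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves statement 2 of Theorem 1 in time bounded by a single polynomial in $B$, $\Lambda$, $\log_2(2/\varepsilon)$ and $\ell$, even for $A=2$.*

*Proof.* See Appendix D. ∎

## 7. Conclusion

For a fixed number of actions and a fixed forgetting time, a randomly perturbed IOMDP can be solved exactly in polynomial time with high probability. The same analysis shows that the layer-by-layer method of Chen and Liew then needs only a logarithmic lookahead, however many layers it computes.

The result has three limitations. The exponent obtained from the proof is very large, so it does not predict practical running times. The bound holds with high probability, and we do not bound the expected time. For $\rho<1/2$, the proof perturbs the SIRP as well as the rewards.

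## Appendix A

### A.1 Proof of Theorem 4

*Statement 1.* Let $w$ be optimal from $\mathbf e_i$. If $|w|\le N$, apply Definition 3. Otherwise, let $z$ consist of the last $N$ letters of $w$. The word $z$ is optimal, and the $Q$-values at $\mathbf e_iP_w$ and $\mathbf e_iP_z$ differ by at most $\delta_N$. The gap therefore exceeds $7\delta_N-2\delta_N$.

*Statement 2.* Consider an infinite word that is optimal from an arbitrary belief. By the same estimate, the letter following a window $z$ of length $N$ is the unique maximizer at $\mathbf e_1P_z$. The word is thus determined by its first $N$ letters, and there are at most $A^N$ such words. Each defines a linear function, the limit of $J$ along its prefixes. By (4), $\phi$ is the maximum of these functions.

*Statement 3.* We use induction on $n$, so the frozen actions are optimal. The true values then satisfy the Bellman equations of TA($n,L$) on all layers below $n+L$. Let $E_t$ be the largest value error on layer $t$. We have

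$$E_{n+L}\le H,\qquad E_t\le\beta\rho E_0+\lambda E_{t+1}\quad(t<n+L).$$

Since $\rho+\lambda\le1$, backward induction gives $E_t\le\beta E_0+\lambda^{n+L-t}H$. In particular, $E_0\le\lambda^LH^2$. The error in a $Q$-value on layer $n$ is at most

$$\beta\rho E_0+\lambda E_{n+1}\le\beta E_0+\lambda^LH\le\lambda^LH^2\le\delta_N.$$

By statement 1, the maximizer on layer $n$ is correct.

*Statement 4.* Let $\epsilon$ bound the changes. Under any policy, changing the transition matrices alters the trajectory by time $t$ with probability at most $t\epsilon$ in a suitable coupling. This changes values by at most $H^2\epsilon$. Together with Lemma 2, the $Q$-values at a fixed belief change by at most $2H^2\epsilon$.

Telescoping the matrix product and using (3), we find that the belief of a position state changes by at most $\epsilon\sum_{t\ge0}2^{-\lfloor t/\ell\rfloor}=2\ell\epsilon$. Its $Q$-values therefore change by at most

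$$2H^2\epsilon+2\ell H\epsilon\le3\ell H^2\epsilon\le\tfrac32\delta_N.$$

Statement 1 shows that the maximizers along each optimal word are preserved. ∎

## Appendix B

### B.1 Two sublevel estimates

The first estimate is standard. Power series of this kind are central to transversality arguments such as that of Solomyak (1995).

**Lemma 12.** *There are a positive integer $d$ and a constant $C_0$, depending only on $\ell$, such that every polynomial $q$ with constant term $1$ and all coefficients in $[-1,1]$ satisfies*

$$\operatorname{Leb}\{z\in[0,1-1/\ell]:|q(z)|\le\eta\}\le C_0\eta^{1/d}\qquad(\eta>0).$$

*Proof.* Fix $1-1/\ell<R_1<R_2<1$. On the complex disc $|z|\le R_2$, we have $|q|\le M=1/(1-R_2)$. Jensen's formula bounds the number of zeros $z_j$ in $|z|\le R_1$, with multiplicity, by an integer $d\ge1$ independent of $q$.

Write $q=g\prod_j(z-z_j)$. Then $|g(0)|\ge1$. By the maximum principle, $|g|\le M'=M(R_2-R_1)^{-d}$ on $|z|\le R_2$. The function $\log(M'/|g|)$ is nonnegative and harmonic on $|z|<R_1$. Harnack's inequality gives $|g|\ge g_0>0$ on $|z|\le1-1/\ell$, where $g_0$ depends only on $\ell$.

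If $|q(z)|\le\eta<g_0$, then $z$ is within $(\eta/g_0)^{1/d}$ of one of at most $d$ zeros. The measure is therefore at most $2d(\eta/g_0)^{1/d}$. This bound is trivial for $\eta\ge g_0$. ∎

**Lemma 13.** *Let $h$ be Lipschitz on $(0,1)$, with a right derivative $h'$ of total variation at most $V$. For $\epsilon,g>0$,*

$$\operatorname{Leb}\{|h|\le\epsilon,\ |h'|\ge g\}\le(1+2V/g)\,\frac{4\epsilon}{g}.$$

*Proof.* Let $T(x)$ be the variation of $h'$ on $(0,x]$. The sets $\{jg/2\le T<(j+1)g/2\}$, for $j=0,1,\ldots$, partition $(0,1)$ into at most $1+2V/g$ intervals. On each one, $h'$ varies by at most $g/2$. If an interval contains a point with $|h'|\ge g$, then $h$ is monotone on it, with slope at least $g/2$ in absolute value. Such an interval contributes at most $4\epsilon/g$. ∎

### B.2 Proof of Lemma 5

Take $K=12\ell d$, $N=Kk$ and $\eta=2^{-6dk}$, so that $\delta_N=H\eta^2$. Fix a comparison $f=(\mathbf b,w,w')$. In the first three steps, $\rho$ is also fixed.

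*Step 1: the dependence on $c$.* By the definition of $J$,

$$F_f=\sum_{i,a}\Delta(i,a)\,c_a(i),$$

where $\Delta$ is the difference between the $\lambda$-discounted state–action occupation measures of the two words. It does not depend on $r$. Let $D=\|\Delta\|_1$. Summing the entries for the action $w_0$ gives

$$D\ge|q(\lambda)|,\qquad q(\lambda)=\sum_{t:\,w_t=w_0}\lambda^t-\sum_{t:\,w'_t=w_0}\lambda^t.\tag{5}$$

The polynomial $q$ has constant term $1$ and coefficients in $\{0,\pm1\}$. Assume for now that $D>0$.

*Step 2: the gradient in $r$ is large.* Since $v(i)=\sup_uJ(\mathbf e_i,u)$,

$$\|v(r)-v(r')\|_\infty\le\frac{\|c(r)-c(r')\|_\infty}{1-\lambda}.$$

We also have $r_a=c_a-\beta\rho P_av$ and $\beta\rho\le1-\lambda$. Consequently,

$$\|r-r'\|_\infty\le2\|c(r)-c(r')\|_\infty.$$

The map $r\mapsto c(r)$ is Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, its Jacobian is a square matrix whose inverse has max-norm operator norm at most $2$. There is thus a direction of max norm at most $2$ along which $c$ has derivative $\operatorname{sign}\Delta$. In that direction, $F_f$ has derivative $D$. Hence some partial derivative of $F_f$ has absolute value at least $g=D/(2SA)$.

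*Step 3: the gradient has bounded variation on lines.* By (2), $F_f$ is a linear function of $r$ plus $\sum_i\nu_iv(i)$, where $\nu$ does not depend on $r$ and $\|\nu\|_1\le D$. Each $v(i)$ is a supremum, over policies, of linear functions of $r$ with coefficients in $[0,H]$. Along a coordinate line, its right derivative is therefore nondecreasing and lies in $[0,H]$. The right derivative of $F_f$ has total variation at most $DH$.

By Lemma 13, on each coordinate line, the set where $|F_f|\le8\delta_N$ and the derivative along the line has absolute value at least $g$ has measure at most

$$(1+4SAH)\,\frac{64\,SA\,\delta_N}{D}\le\frac{320\,(SAH)^2\eta^2}{D}.\tag{6}$$

*Step 4: conditioning on the box.* Index the SIRP by $m=0$ and the rewards by $m=1,\ldots,SA$. Let $\pi_m$ be the probability of the $m$-th side of $I(k)$ under the law of $\theta_m$. Given $I(k)$, the coordinates remain independent, and each random coordinate has density at most $1/(\sigma\pi_m)$. There are $2^k$ possible sides, so $E[1/\pi_m]\le2^k$.

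Suppose first that $\rho$ is random. Put $\beta'=\max(\beta,1/2)$ and $z=\beta'(1-\rho)$. Then $z\in[0,1-1/\ell]$, and $q(\lambda)=q(\beta z/\beta')$ is a polynomial in $z$ covered by Lemma 12. The set of admissible $\rho$ with $|q(\lambda)|\le\eta$ thus has measure at most $2C_02^{-6k}$.

For every other $\rho$, (5) gives $D\ge\eta$. Step 2, (6) and Fubini's theorem now give, uniformly in $f$,

$$\Pr\big(f\text{ is }N\text{-close}\mid I(k)\big)\le\frac{2C_02^{-6k}}{\sigma\pi_0}+\sum_{m=1}^{SA}\frac{320(SAH)^22^{-6k}}{\sigma\pi_m}.$$

Suppose instead that $\rho\ge1/2$ is fixed. Then (5) gives

$$D\ge1-\frac{\lambda}{1-\lambda}\ge1-2\lambda\ge\frac1H.$$

The same estimate holds without its first term and with an extra factor $H$ in the sum. In both cases, taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 6

By taking $C_2\ge4$, we may assume that $2^k\ge4H$, since otherwise the bound exceeds one. Define the scales

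$$k_j=K^jk,\qquad N_j=Kk_j=k_{j+1}\qquad(j\ge0).$$

Since $k\le N_j/2$ and $\ell\ge2$,

$$H^22^{-k_{j+1}}\le H2^{-N_j/2}\le\delta_{N_j}.\tag{7}$$

Let $W_j$ be the set of words of length $N_j$ that are optimal for some parameter in $I(k_j)\cap\Theta$, and put $M_j=|W_j|$. The set $W_j$ is determined by $I(k_j)$. Let $U_j$ be the set of words of length $3N_j$ that are optimal for some parameter in the smaller set $I(k_{j+1})\cap\Theta$. Cutting optimal words into blocks gives

$$U_j\subseteq W_j^3,\qquad M_{j+1}\le|U_j|^{K/3}.\tag{8}$$

*Step 1: branching forces near-ties.* Write $N=N_j$. A *fork* is a tuple $(x,u,y,u',y')\in W_j^5$ with $u\ne u'$. Let $z$ be the longest common prefix of $u$ and $u'$, and write $uy=zw$ and $u'y'=zw'$. The words $w,w'$ are longer than $N$ and have different first letters. We associate with the fork the comparison $(\mathbf b,w,w')$, where $\mathbf b=\mathbf e_1P_{xz}$.

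We claim that this comparison is $N$-close whenever both $xuy$ and $xu'y'$ belong to $U_j$. Indeed, $w$ is then optimal from some belief $\mathbf b'=\mathbf b_0P_{xz}$, for some parameter $\theta'\in I(k_{j+1})\cap\Theta$. By (3) and (4),

$$\phi_{\theta'}(\mathbf b')-J_{\theta'}(\mathbf b',w)\le\delta_N.$$

Since $|xz|\ge N$, replacing $\mathbf b'$ by $\mathbf b$ costs at most $2\delta_N$. By Lemma 2 and (7), replacing $\theta'$ by $\theta$ costs at most another $2\delta_N$. Thus

$$0\le\phi_\theta(\mathbf b)-J_\theta(\mathbf b,w)\le5\delta_N.$$

The same holds for $w'$, which proves the claim.

*Step 2: counting.* Let $X_j$ be the number of forks whose comparison is $N_j$-close. By the Cauchy–Schwarz inequality, at least $|U_j|^2/M_j$ ordered pairs of words in $U_j$ share their first block. At most $M_j^4$ of these pairs also share their second block. By Step 1, each remaining pair gives a distinct fork counted by $X_j$. Therefore

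$$|U_j|^2\le M_j^5+M_jX_j.\tag{9}$$

*Step 3: two unlikely events.* Let $\mathcal E_j$ be the event $X_j>2^{-k_j}M_j^5$. The list of forks is determined by $I(k_j)$, so $E[X_j\mid I(k_j)]\le M_j^5\mu(k_j)$. Markov's inequality gives

$$\Pr(\mathcal E_j)\le2^{k_j}E\,\mu(k_j).$$

A *test* is a comparison $(\mathbf e_iP_z,ay,a'y')$, where $a\ne a'$, the words $y,y'$ belong to $W_j$, and $z$ is a prefix of a word in $W_j$. Empty and full prefixes are allowed. The list of tests is also determined by $I(k_j)$, and it has at most $S(N_j+1)A^2M_j^3$ members.

Let $\mathcal E'_j$ be the event that $M_j<2^{k_j}$ and some test is $N_j$-close. Since $N_j+1\le K2^{k_j}$,

$$\Pr(\mathcal E'_j)\le KSA^22^{4k_j}E\,\mu(k_j).$$

By Lemma 5 and the bound $\sum_j2^{-k_j}\le2^{1-k}$, the union of all these events has probability at most $C_2S^4H^3\sigma^{-1}2^{-k}$, for a suitable $C_2$. Assume from now on that none of them occurs.

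*Step 4: the growth rate falls.* Put $h_j=(\log_2M_j)/N_j$. Suppose that $M_j\ge2^{k_j}$. Since $k_j\ge2$, (9) gives

$$|U_j|^2\le2^{1-k_j}M_j^6\le2^{-k_j/2}M_j^6.$$

By (8),

$$h_{j+1}\le\frac{\log_2|U_j|}{3N_j}\le h_j-\frac1{12K}.$$

Let $j^*=\lceil12K\log_2A\rceil$. If $M_j\ge2^{k_j}$ for all $j\le j^*$, then $h_0\le\log_2A$ implies $h_{j^*}\le0$. This contradicts $M_{j^*}\ge2^{k_{j^*}}$. Hence $M_j<2^{k_j}$ for some $j\le j^*$.

*Step 5: separation.* Take such a $j$ and put $N=N_j$. No test at this scale is $N$-close. Let $z$ be optimal for $\theta$, with $|z|\le N$. It extends to an optimal word of length $N$, so it is a prefix of a word in $W_j$.

Let $\mathbf b=\mathbf e_iP_z$ and $a\ne a'$. Choose words $y,y'$ of length $N$ that are optimal from $\mathbf bP_a$ and $\mathbf bP_{a'}$, respectively. Then $(\mathbf b,ay,a'y')$ is a test. Both $Q(\mathbf b,a)-J(\mathbf b,ay)$ and $Q(\mathbf b,a')-J(\mathbf b,a'y')$ lie in $[0,\delta_N]$. It follows that

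$$|Q(\mathbf b,a)-Q(\mathbf b,a')|>7\delta_N.$$

Thus $N^*\le N_j\le\kappa k$, where $\kappa=K^{j^*+1}$. ∎

## Appendix C

### C.1 Proof of Lemma 7

Round $\theta$ to $N+\lceil\log_22H\rceil$ binary digits. Round $\rho$ upward, so that the parameter stays in $\Theta$. By Lemma 2, this changes $Q$ by at most $\delta_N/2$. We now work with the rounded instance.

Let $J^u$ denote $J$ with a vector $u$ in place of $v$ in (2). Then

$$|J^u-J^{u'}|\le\frac{\beta\rho}{1-\lambda}\|u-u'\|_\infty\le\beta\|u-u'\|_\infty.$$

Define $\Psi(u)(i)=\max_{|w|=L}J^u(\mathbf e_i,w)$. By (4), $\|\Psi(v)-v\|_\infty\le\lambda^LH$. Hence $u=\Psi^T(0)$ satisfies $\|u-v\|_\infty\le\beta^TH+\lambda^LH^2$. Set

$$\hat Q(\mathbf b,a)=\max_{|w|=L,\ w_0=a}J^u(\mathbf b,w).$$

Its error is at most $\beta\|u-v\|_\infty+\lambda^LH\le\beta^TH+\lambda^LH^2$. Choose $L=N+\ell\lceil\log_24H\rceil$ and $T=\lceil(N+2)H\rceil$. Each of the last two terms is then at most $\delta_N/4$.

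Each maximization enumerates at most $A^L\le A^N(8H)^{\ell\log_2A}$ words. All intermediate numbers have a common denominator that is an $O(TL)$-th power of a common denominator of the data. Their bit lengths are therefore polynomial in $B$, $H$ and $N$. ∎

## Appendix D

### D.1 Proof of Theorem 9

A rational probabilistic automaton over two letters has an initial distribution $\pi$, stochastic matrices $M_0,M_1$, an indicator vector $f$ of accepting states and a cut-point $\tau\in(0,1)$. It is *nonempty* if $\pi M_xf>\tau$ for some word $x$.

We use the classical reduction from Post's correspondence problem (Paz, 1971; Blondel and Canterini, 2003): every recursively enumerable set many-one reduces to nonemptiness. Chatterjee et al. (2025) proved a related undecidability result for exact long-run values of ergodic unobservable models.

Take two automata, indexed by $m=1,2$, with disjoint state sets. An MDP state is a pair $(q,\xi)$. Here $q$ is a state of either automaton or an extra state $\dagger$. The sign $\xi$ is redrawn uniformly and independently at every step. With $G=2/(1-\lambda)$, the actions are as follows.

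- **Two letters.** The reward is zero. With probability $1/2$, $q$ follows its automaton, and otherwise it moves to $\dagger$. The state $\dagger$ stays fixed.
- **One test.** The reward is $f(q)-\tau_m$ in automaton $m$, and zero at $\dagger$. Then $q$ moves to $\dagger$.
- **Four guesses $(\xi',m)$.** The reward is $G$ if $\xi'=\xi$, and $-G$ otherwise. Then $q$ is drawn from $\pi_m$.

Any two rows of each transition matrix share mass at least $1/2$. An affine rescaling puts the rewards in $[0,1]$ without changing the optimal actions.

Let $W(\mathbf b)$ be the optimal value with no observations and discount factor $\lambda$. Call a belief *balanced* if $\xi$ is uniform and independent of $q$. Every $\mathbf bP_a$ is balanced. At a balanced belief, a guess has expected reward zero, and $0\le W\le1/(1-\lambda)$.

Let $\omega_m$ be the value of $W$ at the balanced belief with $q\sim\pi_m$, and let $\omega=\max(\omega_1,\omega_2)$. Playing the letters $x$ and then testing gives expected test reward $2^{-|x|}(\pi_mM_xf-\tau_m)$. Hence $\omega_m>0$ if automaton $m$ is nonempty. If it is empty, no expected reward up to and including the first guess is positive, so $\omega_m\le\lambda\omega$.

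At a known state, a correct guess with index $m$ has value $G+\lambda\omega_m$. Every other action has value at most $1/(1-\lambda)<G$. Thus $W(\mathbf e_i)=G+\lambda\omega$ for every $i$. Substitution in (1) shows that

$$\phi=W+\beta\rho H(G+\lambda\omega),$$

and that the two problems have the same optimal actions. In particular, $v(i)>(1+\beta\rho H)G$ exactly when at least one automaton is nonempty. This proves the claim about values.

If exactly one automaton is nonempty, the only optimal action at a known state is the correct guess with that automaton's index. Apply the cited reduction to two disjoint, recursively enumerable, recursively inseparable sets. An algorithm that always returned an optimal action would separate them. ∎

### D.2 Proof of Proposition 10

The states are $0,+1,-1$, and the actions are $\pm1$. The states $\pm1$ are absorbing. From state $0$, action $a$ leads to state $a$ with probability $1/4$, and otherwise the state stays at $0$. Put $p=3/4$. We consider rewards near $\bar r_a(i)=(2-ia)/4$. Note that $0<\lambda\le1/2$.

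Write $c_a(i)=u(i)+a\,g(i)$, and define

$$D=\frac{g(-1)-g(1)}2,\qquad x^*=\frac{g(-1)+g(1)}{2D}.$$

Since the states $\pm1$ are absorbing, $g(\pm1)=(r_1(\pm1)-r_{-1}(\pm1))/2$. Thus $x^*$ does not depend on $\rho$, and it is irrational for almost every $r$ near $\bar r$.

Play $a_0a_1\cdots$ from $\mathbf e_0$. At time $t$, the belief has mass $p^t$ at $0$ and mass $(1-p^t\pm x_t)/2$ at $\pm1$, where $x_t=\frac14\sum_{j<t}p^ja_j$. Up to a constant, the value of the word is

$$\sum_{t\ge0}\lambda^ta_t\big[D(x^*-x_t)+Ep^t\big],\qquad E=g(0)-Dx^*+\frac{\lambda\,(u(1)-u(-1))}{8(1-\lambda)}.$$

At $\bar r$, we have $D=1/4$, and symmetry gives $x^*=E=0$. By Lemma 2, there is a neighborhood of $\bar r$, independent of $\rho$, on which $D>0$, $|x^*|\le1$ and $|E|\le D/4$.

Put $z_t=(x^*-x_t)/p^t$, so that $z_{t+1}=(4z_t-a_t)/3$. The value is affine in each $a_t$, with coefficient

$$D(\lambda p)^t\Big[z_t+\frac ED-\frac14\sum_{j>t}\lambda^{j-t}a_j\Big].$$

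An optimal word must therefore have $a_t=\operatorname{sign}z_t$ whenever $|z_t|>1/2$. Starting from $|z_0|\le1$, the recursion gives $|z_t|\le1$ for all $t$. Hence $x^*=\frac14\sum_jp^ja_j$. For an eventually periodic word, this sum is rational. So no such word is optimal when $x^*$ is irrational. ∎

### D.3 Proof of Proposition 11

We use the construction of Papadimitriou and Tsitsiklis (1987) for unobservable MDPs. Take a CNF formula with $n$ variables and $m$ clauses. From the initial state, the MDP selects a clause uniformly at random. The action at time $j\in\{1,\ldots,n\}$ assigns variable $j$. The state records the clause, the time and whether the clause has been satisfied. At time $n+1$, the reward is one if it has been satisfied, and the process then enters a sink. All other rewards are zero.

Choose $H=\ell=2n+2$. Assumption 1 holds for every $\rho$, and $\beta^{n+1}\ge1/2$. At $\rho=0$, the value is $\beta^{n+1}$ if the formula is satisfiable, and at most $\beta^{n+1}-1/(2m)$ otherwise.

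Put $\sigma=1/(8mH^2)$. Move each coordinate of $\theta$ into the interior of $[0,1]$ by an independent uniform amount in $[0,\sigma]$. By Lemma 2, the value changes by at most $1/(8m)$. Computing it to accuracy $1/(16m)$, with $\zeta=1/3$, decides satisfiability with probability at least $2/3$. All parameters are polynomial in the size of the formula, and the random digits can be generated on demand. ∎
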